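\documentclass[final,1p,times]{elsarticle}

\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{que}{Question}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Closed sample paths and exponential stability of mixing matrix-valued processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bxi=\{\xi_n\}_{n\ge0}$ be a stationary ergodic process, not necessarily Markovian, with values in a finite set of real $d$-by-$d$ matrices and with top Lyapunov exponent $\lambda_1$. Suppose either that $\bxi$ is strongly mixing and the matrices are all nonsingular or all have algebraic entries, or that $\bxi$ is absolutely regular and the matrices are arbitrary. We show that almost surely there are infinitely many $n$ for which $\xi_n=\xi_0$ and the spectral radius of $\xi_0\dotsm\xi_{n-1}$ is at least $e^{n\lambda_1}$. Such a process is therefore almost surely exponentially stable as soon as every closed sample path of positive probability has spectral radius less than $1$, and it can attain the joint spectral radius only if the matrices have the finiteness property. Under a mild condition on the mixing rate, the stability criterion extends to nonstationary processes with slowly varying laws. It fails for a certain process isomorphic to a Bernoulli shift. Contrary to a theorem stated by Dai, Huang and Huang, it also fails for a certain nonhomogeneous Markovian chain with positive transition probabilities.
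\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Fix a finite set $\bS=\{S_1,\dotsc,S_K\}\subset\RR^{d\times d}$ and a sequence $\bxi=\{\xi_n\}_{n\ge0}$ of $\bS$-valued random variables on a probability space $(\Omega,\mathscr{A},\PP)$. We call $\bxi$ \textit{almost surely exponentially stable} if
\begin{equation*}
\limsup_{n\to\infty}\frac1n\log\|\xi_0\dotsm\xi_{n-1}\|<0\quad\PP\textrm{-a.s.}
\end{equation*}
We ask how random $\bxi$ must be for this property to follow from the spectral radii of finite products.

\medskip
\textbf{Notations}: Norms are Euclidean, $\rho(A)$ is the spectral radius of $A$, and $\sigma_1(A)\ge\dotsb\ge\sigma_d(A)$ are its singular values. Adapting the terminology of \cite{DHH}, we call a finite sample path \textit{non-ignorable} if $\bxi$ follows it with positive probability from some starting time. We call $(S_{i_0},\dotsc,S_{i_{n-1}})$ a \textit{non-ignorable closed sample path} if $(S_{i_0},\dotsc,S_{i_{n-1}},S_{i_0})$ is non-ignorable. The process is \textit{periodically stable} if $\rho(S_{i_0}\dotsm S_{i_{n-1}})<1$ for all such closed paths, of all lengths $n\ge1$.

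The dependence within $\bxi$ is measured by
\begin{equation*}
\alpha(n)=\sup\big\{|\PP(A\cap B)-\PP(A)\PP(B)|\colon t\ge1,\ A\in\sigma(\xi_s,\,s<t),\ B\in\sigma(\xi_s,\,s\ge t+n)\big\}
\end{equation*}
and by $\beta(n)$, the supremum over $t$ of the total variation distance between the joint law of $(\xi_s)_{s<t}$ and $(\xi_s)_{s\ge t+n}$ and the product of their laws. Here $\|\mu-\mu'\|_{\TV}=\sup_B|\mu(B)-\mu'(B)|$. One always has $\alpha(n)\le\min\{\beta(n),1/4\}$. The process is \textit{strongly mixing} if $\alpha(n)\to0$, and \textit{absolutely regular} if $\beta(n)\to0$. Strong mixing is the weakest of the classical $\alpha$-, $\beta$-, $\rho$-, $\phi$- and $\psi$-mixing conditions; see \cite{Bra}.

A stationary ergodic $\bxi$ has the almost surely constant Lyapunov exponents
\begin{equation*}
\lambda_j=\lim_{n\to\infty}\frac1n\log\sigma_j(\xi_0\dotsm\xi_{n-1})\in[-\infty,\infty),\quad 1\le j\le d.
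\end{equation*}
Let $r$ be the least rank of a product along a non-ignorable path. We say that $\bxi$ is \textit{nondegenerate} if $r=0$ or $\lambda_r>-\infty$. This is automatic when the matrices are all nonsingular, and when all their entries are algebraic numbers (Lemma~\ref{lem2.1}).

\subsection{Motivations}\label{sec1.1}

Whether the periodic motions of a switched linear system decide its stability is a question going back to Pyatnitski\u{\i} and Rapoport \cite{PR} and Gurvits \cite{Gur}. Under arbitrary switching it amounts to the finiteness conjecture of Lagarias and Wang \cite{LW}, which is false \cite{BM,HMST}. Under Markovian switching the answer is positive. Dai, Huang and Xiao \cite{DHX} proved that if all finite products have spectral radius less than $1$, then every irreducible stationary Markovian chain is almost surely exponentially stable. Dai, Huang and Huang \cite{DHH} used Kozyakin's lift \cite{Koz} to restrict the hypothesis to non-ignorable closed paths, and asked in what generality these paths determine stability. Chitour, Mazanti and Sigalotti \cite{CMS} characterized the Markovian chains, of any finite order, that attain the joint spectral radius. It is also known that the finiteness property holds if some maximizing measure has a periodic point in its support \cite{DHX2,Mor13}.

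All these results rely on periodic sequences in the support of the process. Without the Markov property, a non-ignorable closed path need not be repeatable, and periodic stability of $\bxi$ gives no bound on the joint spectral radius. For a general ergodic process one has the formula
\begin{equation}\label{eq1.1}
\limsup_{n\to\infty}\frac1n\log\rho(\xi_0\dotsm\xi_{n-1})=\lambda_1\quad\PP\textrm{-a.s.}
\end{equation}
of Avila and Bochi \cite{AB} and Morris \cite{Mor12}. A limiting formula of this kind cannot exclude $\lambda_1=0$. For that one needs a closed path which actually reaches the exponent. We shall show that mixing provides such paths.

\subsection{Main statements}\label{sec1.2}

\begin{thm}\label{thm1}
Let $\bxi$ be a stationary ergodic $\bS$-valued process satisfying one of the following conditions:
\begin{enumerate}
\item[$(\mathrm{A})$] $\bxi$ is nondegenerate and $\alpha(n)<1/4$ for some $n$;
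\item[$(\mathrm{B})$] $\bxi$ is absolutely regular.
\end{enumerate}
Then almost surely there are infinitely many $n\ge1$ such that
\begin{equation*}
\xi_n=\xi_0\quad\textrm{and}\quad\rho(\xi_0\dotsm\xi_{n-1})\ge e^{n\lambda_1}.
\end{equation*}
In particular, if $\bxi$ is periodically stable, then it is almost surely exponentially stable.
\end{thm}

No mixing rate is required, and nothing is assumed about the support of $\bxi$ or the invariant subspaces of $\bS$. Condition (A) covers all nondegenerate strongly mixing processes. It asks only that one coefficient $\alpha(n)$ be smaller than its largest possible value.

Let $\hat\rho(\bS)=\lim_n\max\|S_{i_0}\dotsm S_{i_{n-1}}\|^{1/n}$ be the joint spectral radius. Every product of length $n$ has spectral radius at most $\hat\rho(\bS)^n$, and $\bS$ has the \textit{finiteness property} if equality holds for some product. Theorem~\ref{thm1} therefore restricts the extremal switching laws of counterexamples to the finiteness conjecture.

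\begin{cor}\label{cor2}
Suppose that $\bS$ lacks the finiteness property, and let $\bxi$ be stationary and ergodic with $e^{\lambda_1}=\hat\rho(\bS)$. Then $\bxi$ is not absolutely regular. If the matrices are all nonsingular or all have algebraic entries, then $\alpha(n)=1/4$ for every $n$.
\end{cor}

We call a process \textit{slowly varying} if for each $k\ge1$ and $w\in\bS^k$,
\begin{equation*}
\PP\big((\xi_{t+1},\dotsc,\xi_{t+k})=w\big)-\PP\big((\xi_{t},\dotsc,\xi_{t+k-1})=w\big)\to0\quad\textrm{as }t\to\infty.
\end{equation*}

\begin{thm}\label{thm3}
Let $\bxi$ be a slowly varying $\bS$-valued process with $\sum_{n\ge1}\alpha(n)/n<\infty$. Assume that the matrices are all nonsingular, or that all their entries are algebraic, or that $\bxi$ is absolutely regular. If $\bxi$ is periodically stable, then it is almost surely exponentially stable.
\end{thm}

The next result shows that the mixing hypothesis cannot be replaced by the Bernoulli property of ergodic theory, and that slow variation cannot be dropped.

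\begin{thm}\label{thm4}
There is a finite set of nonsingular $2$-by-$2$ matrices, all of whose finite products have spectral radius less than $1$, for which $\frac1n\log\|\xi_0\dotsm\xi_{n-1}\|\to0$ almost surely for each of the following:
\begin{enumerate}
\item[$(1)$] a stationary process that is measure-theoretically isomorphic to a Bernoulli shift;
\item[$(2)$] a sequence of independent random variables, each taking the same two values with positive probabilities.
\end{enumerate}
\end{thm}

The process in (2) is a nonhomogeneous Markovian chain with positive initial and transition probabilities. So it is a counterexample to \cite[Theorem~1.2]{DHH} as stated. The proof given there rests on \cite[Lemma~4.4]{DHH}, where two measures are declared equivalent because they have the same null cylinders, and this inference is invalid. The homogeneous case and the uniform stability theorem of \cite{DHH} are not affected.

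\subsection{Outline}\label{sec1.3}

The central object is the linear span $N_0$ of the conditional distribution of the top Oselede\v{c} direction given the future. Section~\ref{sec2} defines it and splits Theorem~\ref{thm1} into two statements.

In Section~\ref{sec3} we prove that $N_0$ takes only countably many values. Under (A), an entropy estimate shows that the law of $N_0$ has dimension zero, and this forces $N_0$ to be a function of the past as well. If the law had no atoms, its fine structure would produce events almost determined both by the past and by the remote future, giving $\alpha(n)=1/4$.

In Section~\ref{sec4} we show that a failure of Theorem~\ref{thm1} would yield a convex set, one of whose facets in $N_0$ is selected by the future. There are only countably many facets, and a return to the same facet produces an eigenvalue of modulus exactly $e^{n\lambda_1}$. Theorems~\ref{thm3} and \ref{thm4} are proved there too. Section~\ref{sec5} contains an open question.

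\section{The conditional span of the top Oselede\v{c} direction}\label{sec2}

In Sections~\ref{sec2}, \ref{sec3} and \ref{sec4.1}, $\bxi$ is stationary and ergodic.

\begin{lemma}\label{lem2.1}
If the matrices are all nonsingular, or if all their entries are algebraic, then $\bxi$ is nondegenerate.
\end{lemma}

\begin{proof}
In the first case $\lambda_d\ge\min_i\log\sigma_d(S_i)$. In the second, we may assume that $r\ge1$ and, after multiplying by an integer, that the entries are algebraic integers in one number field. A product along a non-ignorable path of length $n$ has a nonzero $r\times r$ minor. All conjugates of this minor are at most $C^n$ in modulus, and their product is a nonzero integer. So the minor is at least $C_1^{-n}$ in modulus for a constant $C_1$, and $\lambda_1+\dotsb+\lambda_r>-\infty$.
\end{proof}

We pass to the two-sided extension. Thus $\Omega=\{1,\dotsc,K\}^{\mathbb{Z}}$, with coordinates $x_t$ and shift $T$, and $\xi_t=S_{x_t}$. Put
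\begin{equation*}
x_{[s,t)}=(x_s,\dotsc,x_{t-1}),\quad S_{s,t}=S_{x_s}\dotsm S_{x_{t-1}},\quad \sP_t=\sigma(x_s,\,s<t),\quad\sF_t=\sigma(x_s,\,s\ge t).
\end{equation*}
Then $\alpha(n)$ and $\beta(n)$ are the dependence coefficients of $\sP_0$ and $\sF_n$. Matrices act on row vectors from the right, and $\sigma$-fields are taken modulo null sets. We no longer require the $S_i$ to be distinct.

If $\lambda_1=-\infty$, Theorem~\ref{thm1} is Poincar\'e's recurrence theorem. Otherwise let $k\le r$ be the multiplicity of $\lambda_1$, and replace $S_i$ by the exterior power $\wedge^k(e^{-\lambda_1}S_i)$. The new top exponent is $0$ and is simple. The new least rank is $\binom rk$, and if $\lambda_r>-\infty$ then $\binom rk$ of the new exponents are finite. So nondegeneracy is preserved. Since $\rho(\wedge^kA)\le\rho(A)^k$, it suffices to treat the new matrices. We may therefore assume that
\begin{equation}\label{eq2.1}
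\lambda_1=0>\lambda_2\qquad(\textrm{with }\lambda_2=-\infty\textrm{ if }d=1).
\end{equation}

We apply the multiplicative ergodic theorem for possibly singular matrices over an invertible base \cite[Section~4]{FLQ}. It gives a random line $E_t=E_0\circ T^t$ and a random hyperplane $F_t=F_0\circ T^t$ such that almost surely
\begin{equation*}
\RR^d=E_t\oplus F_t,\quad E_tS_{x_t}=E_{t+1},\quad F_tS_{x_t}\subseteq F_{t+1}.
\end{equation*}
Under $S_{0,n}$, nonzero vectors of $E_0$ have growth rate $0$, and vectors of $F_0$ have growth rate at most $\lambda_2$. Hence $F_0$ consists of the vectors with negative growth rate, and it is $\sF_0$-measurable.

Choose a measurable unit vector $v_t=v_0\circ T^t$ in $E_t$, and let $\ell_t$ be the column vector with $v_t\ell_t=1$ and $F_t\ell_t=0$. Set
\begin{equation*}
g_n=\|v_0S_{0,n}\|,\quad R_n=(\mathrm{Id}-\ell_0v_0)S_{0,n},\quad\theta_n=\|R_n\|/g_n.
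\end{equation*}
The rows of $R_n$ lie in $F_n$, and $v_0R_n=0$. There is a constant $c>0$ such that almost surely
\begin{equation}\label{eq2.2}
S_{0,n}=\pm g_n\ell_0v_n+R_n,\qquad\tfrac1n\log g_n\to0,\qquad\theta_n\le e^{-cn}\textrm{ for all large }n.
\end{equation}
Let $\hat v=\hat v(x_{[-n,0)})$ be a longest row of $S_{-n,0}$, normalized to length $1$. Since $\|\ell_0\|\ge1$, stationarity and \eqref{eq2.2} give a constant $C$ with
\begin{equation}\label{eq2.3}
\PP\big(\|\hat v^{\top}\hat v-v_0^{\top}v_0\|\le Ce^{-cn}\big)\to1\quad\textrm{as }n\to\infty.
\end{equation}
In particular $E_0$ is $\sP_0$-measurable.

We call a $\sigma$-field $\sG_0$ an \textit{enlarged future} if $\sF_0\subseteq\sG_0$ and $T^{-1}\sG_0\subseteq\sG_0$, and we write $\sG_t=T^{-t}\sG_0$. Its \textit{conditional span} is
\begin{equation*}
N_t=\textrm{the row space of }\EE\big[v_t^{\top}v_t\,\big|\,\sG_t\big].
\end{equation*}
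This is the smallest subspace that contains $E_t$ with conditional probability $1$ given $\sG_t$. Thus $E_t\subseteq N_t$, and every $\sG_t$-measurable subspace that almost surely contains $E_t$ also contains $N_t$. Applied to $\{v\colon vS_{x_t}\in N_{t+1}\}$, this gives
\begin{equation}\label{eq2.4}
N_tS_{x_t}\subseteq N_{t+1}.
\end{equation}

Theorem~\ref{thm1} now follows from the next two results.

\begin{thm}\label{thm2.2}
Assume \eqref{eq2.1} and either $(\mathrm{A})$ or $(\mathrm{B})$. Then there is an enlarged future whose conditional span $N_0$ lies almost surely in a fixed countable family of subspaces.
\end{thm}

\begin{thm}\label{thm2.3}
Assume \eqref{eq2.1} and the conclusion of Theorem~\ref{thm2.2}. Then almost surely there are infinitely many $n\ge1$ with $x_n=x_0$ and $\rho(S_{0,n})\ge1$.
\end{thm}

\section{Countability of the conditional span}\label{sec3}

Here we prove Theorem~\ref{thm2.2}, beginning with the easier case (B).

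\subsection{Absolutely regular processes}\label{sec3.1}

\begin{proof}[Proof of Theorem~\ref{thm2.2} under $(\mathrm{B})$]
Take $\sG_0=\sF_0$. For a Borel set $B$ of lines in $\RR^d$, put
\begin{equation*}
\nu(B)=\sum_{n\ge1}(2K)^{-n}\sum_{i_1,\dotsc,i_n}\PP(E_0S_{i_1}\dotsm S_{i_n}\in B).
\end{equation*}
If $\nu(B)=0$, then $\{E_0\in B\}$ is contained in the event that $E_{-n}S_{i_1}\dotsm S_{i_n}\in B$ for some $i_1,\dotsc,i_n$, and this is a null event in $\sP_{-n}$. Hence, simultaneously for all such $B$, the probability $\PP(E_0\in B\,|\,\sF_0)$ is at most the total variation distance between $\PP(\cdot\,|\,\sF_0)$ and $\PP$ on $\sP_{-n}$. This distance has mean $\beta(n)\to0$. So the conditional law of $E_0$ given $\sF_0$ is almost surely absolutely continuous with respect to $\nu$.

For $j=1,\dotsc,d$ in turn, remove from $\nu$ its restrictions to those $j$-dimensional subspaces that have positive remaining mass. There are only countably many at each stage, because their pairwise intersections have no remaining mass. We obtain a countable sum $\nu=\sum_i\nu_i$, where $\nu_i$ is carried by the lines in a subspace $V_i$ and vanishes on each proper subspace of $V_i$. The smallest subspace carrying a measure $f\nu$ is the sum of those $V_i$ with $\int f\,d\nu_i>0$. Therefore $N_0$ is almost surely a sum of at most $d$ of the $V_i$.
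\end{proof}

\subsection{The conditional span is determined by the past}\label{sec3.2}

In the rest of Section~\ref{sec3}, $\bxi$ is nondegenerate. Let
\begin{equation*}
J_t=\bigcap_{k\ge1}\RR^dS_{t-k,t},\qquad\Omega_k=\{\operatorname{rank}S_{-k,0}=r\}\in\sF_{-k}.
\end{equation*}
By ergodicity $\PP(\Omega_k)\to1$, and $J_0=\RR^dS_{-k,0}$ on $\Omega_k$. So $J_0$ is a $\sP_0$-measurable $r$-dimensional subspace, which contains $E_0$ and takes countably many values. Moreover $S_{0,n}$ maps $J_0$ bijectively onto $J_n$. (For nonsingular matrices, $J_t=\RR^d$.)

Let $\kappa_n$ be the condition number of this bijection. On $\Omega_k$ its least singular value is at least $\sigma_r(S_{-k,n})/\|S_{-k,0}\|$. Since $\lambda_r>-\infty$, there is an integer $L\ge1$ such that
\begin{equation}\label{eq3.1}
Z:=\sup_{n\ge0}2^{-Ln}\kappa_n<\infty\quad\PP\textrm{-a.s.}
\end{equation}

We use the enlarged future $\sG_0=\sF_0\vee\sigma(J_0)$. Then $N_t\subseteq J_t$, so \eqref{eq2.4} shows that $\dim N_t$ is nondecreasing in $t$. By ergodicity it equals a constant $q$, and
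\begin{equation}\label{eq3.2}
N_0S_{0,n}=N_n\quad\textrm{for all }n\ge0.
\end{equation}

For $q$-dimensional subspaces $N,N'$ with orthogonal projections $\Pi_N,\Pi_{N'}$, let
\begin{equation*}
\dist(N,N')=\|\Pi_N-\Pi_{N'}\|=\max\{\dist(v,N')\colon v\in N,\ \|v\|=1\}.
\end{equation*}
The map $S_{0,n}\colon J_0\to J_n$ and its inverse multiply such distances by at most $\kappa_n$. Let $Q_m(N)$ be the dyadic cube of side $2^{-m}$ in $\RR^{d\times d}$ containing $\Pi_N$. Two subspaces with the same cube are at distance at most $d2^{-m}$. We write $H$ for Shannon entropy and $I$ for mutual information.

\begin{lemma}\label{lem3.1}
$H(Q_m(N_0))=o(m)$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Let $W=x_{[-n,0)}$, and let $h$ be the entropy rate, so that $H(W)=nh+o(n)$. The $\sigma$-fields $\sF_{-k}$ and $\sF_{-k}\vee\sigma(J_0)$ agree on $\Omega_k$. Hence for $n>k$,
\begin{equation*}
H(W\,|\,\sG_0)\ge H(W\,|\,\sF_{-k}\vee\sigma(J_0))\ge H(W\,|\,\sF_{-k})-\PP(\Omega_k^c)\,n\log K.
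\end{equation*}
As $H(W\,|\,\sF_{-k})=(n-k)h$ and $k$ is arbitrary, $I(W;\sG_0)=o(n)$.

Take copies of the process that are conditionally independent given $\sG_0$, each with the conditional law $\PP(\cdot\,|\,\sG_0)$. Let $(W^i,v^i)$ be the resulting copies of $(W,v_0)$. For each fixed $p$,
\begin{equation}\label{eq3.3}
I(W^1,\dotsc,W^p;\sG_0)=H(W^1,\dotsc,W^p)-pH(W\,|\,\sG_0)\le pI(W;\sG_0)=o(n).
\end{equation}
The row space of $\Gamma_p=p^{-1}\sum_{i\le p}(v^i)^{\top}v^i$ lies in $N_0$, and $\Gamma_p\to\EE[v_0^{\top}v_0\,|\,\sG_0]$ almost surely. Given $\varepsilon>0$, we can thus fix $p$ and $b>0$ so that $\Gamma_p$ has $q$ eigenvalues $\ge b$ with probability greater than $1-\varepsilon$.

Form $\hat\Gamma_p$ in the same way from the vectors $\hat v(W^i)$, and let $\hat N$ be spanned by eigenvectors for its $q$ largest eigenvalues. This subspace is a function of $W^1,\dotsc,W^p$. Take $n=\lceil m/c\rceil$. By \eqref{eq2.3} and the spectral gap $b$, for large $m$ we have $\dist(\hat N,N_0)\le C'e^{-cn}<2^{-m}$ with probability greater than $1-2\varepsilon$, where $C'$ does not depend on $m$. On this event $\hat N$ leaves at most $3^{d^2}$ possibilities for $Q_m(N_0)$. In any case there are at most $2^{(m+2)d^2}$ possibilities. So
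\begin{equation*}
H(Q_m(N_0)\,|\,W^1,\dotsc,W^p)\le\log2+d^2\log3+2\varepsilon(m+2)d^2\log2.
\end{equation*}
Since $N_0$ is $\sG_0$-measurable, \eqref{eq3.3} gives $I(Q_m(N_0);W^1,\dotsc,W^p)=o(m)$. Add the two estimates and let $\varepsilon\to0$.
\end{proof}

The next argument is modelled on Ledrappier's comparison of Furstenberg entropy with dimension and on his invariance principle \cite{Led84,Led86}.

\begin{lemma}\label{lem3.2}
$N_0$ is $\sP_0$-measurable.
\end{lemma}

\begin{proof}
Let $\mathcal{R}$ be a finite partition of the Grassmannian whose cell boundaries are null for the law of $N_0$, and let $\mathcal{R}(N)$ denote the cell of $N$. Put $Q=Q_{2Ln}(N_0)$. From $J_0$ and $Q$ we can choose a $q$-dimensional subspace of $J_0$ within $d2^{-2Ln}$ of $N_0$. By \eqref{eq3.1} and \eqref{eq3.2}, its image under $S_{0,t}$ is within $dZ2^{-Ln}$ of $N_t$ for $0\le t<n$. So this image lies in the cell $\mathcal{R}(N_t)$ with probability tending to $1$, uniformly in $t$. Fano's inequality gives
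\begin{equation*}
\max_{0\le t<n}H(\mathcal{R}(N_t)\,|\,\sP_t,Q)\to0\quad\textrm{as }n\to\infty.
\end{equation*}
By stationarity, the chain rule and Lemma~\ref{lem3.1},
\begin{align*}
I(x_0;\mathcal{R}(N_0)\,|\,\sP_0)&=\frac1n\sum_{t=0}^{n-1}I(x_t;\mathcal{R}(N_t)\,|\,\sP_t)\\
&\le\frac1n\sum_{t=0}^{n-1}I(x_t;Q\,|\,\sP_t)+o(1)\le\frac{H(Q)}{n}+o(1)\to0.
\end{align*}
Thus the left side is $0$. Refining $\mathcal{R}$, we find that $x_0$ and $N_0$ are conditionally independent given $\sP_0$. The same then holds for $x_t$ and $N_t$ given $\sP_t$.

For $t\ge0$, the subspaces $N_0$ and $N_t$ determine each other given $\sP_t$. So $x_t$ and $N_0$ are conditionally independent given $\sP_t$. In other words, the conditional law of $N_0$ given $\sP_t$ does not depend on $t\ge0$. By martingale convergence it tends to the point mass at $N_0$, so it is that point mass already for $t=0$.
\end{proof}

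\subsection{A continuous conditional span prevents mixing}\label{sec3.3}

We call $s_t=(J_t,N_t)$ the \textit{state} at time $t$. It is measurable with respect to both $\sP_t$ and $\sG_t$. We shall construct functions of the state that change very slowly in time. The conditional law of $X$ given $Y$ is denoted by $\Law(X\,|\,Y)$.

\begin{lemma}\label{lem3.3}
There are countable Borel partitions $\mathcal{Q}_j$ $(j\ge1)$ of the set of states with the following properties.
\begin{enumerate}
\item[$(1)$] On each cell of $\mathcal{Q}_j$, the component $J$ is constant and the component $N$ varies by at most $d2^{-j}$.
\item[$(2)$] Let $\nu_j(s)$ be the law of $N_0$ conditioned on $s_0$ lying in the cell of $s$. Then for every $n\ge1$,
\begin{equation}\label{eq3.4}
\EE\big\|\nu_j(s_0)S_{0,n}-\nu_j(s_n)\big\|_{\TV}\to0\quad\textrm{as }j\to\infty,
\end{equation}
where $\nu_j(s_0)S_{0,n}$ is the image of $\nu_j(s_0)$ under $N\mapsto NS_{0,n}$.
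\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta$ be uniform on $[0,1]^{d\times d}$ and independent of the process. Let $Q_m^\zeta(N)$ be the dyadic cube of side $2^{-m}$ containing $\Pi_N+\zeta$. The function $\Phi(m)=H(Q^\zeta_m(N_0)\,|\,\zeta)$ is nondecreasing and is at most $H(Q_m(N_0))+d^2\log2=o(m)$. So there are integers $m_j\ge j$ with
\begin{equation}\label{eq3.5}
H\big(Q^\zeta_{m_j+j}(N_0)\,\big|\,Q^\zeta_{m_j}(N_0),\zeta\big)=\Phi(m_j+j)-\Phi(m_j)\le1/j.
\end{equation}

Define $\Delta(X;Y\,|\,Y')=\EE\|\Law(X\,|\,Y,Y')-\Law(X\,|\,Y')\|_{\TV}$. This is the mean distance between the joint conditional law of $X,Y$ given $Y'$ and the product of its marginals, so it is symmetric in $X$ and $Y$. By symmetry it is at most $2\PP(Y\ne f(Y'))$ for any measurable $f$.

Fix $n$, let $\{t,t'\}=\{0,n\}$, and put $V=(J_0,x_{[0,n)})$ and $C_t=(J_t,Q^\zeta_{m_j}(N_t))$. The triangle inequality gives
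\begin{equation}\label{eq3.6}
\Delta(N_t;(V,C_{t'})\,|\,C_t,\zeta)\le\Delta(V;N_t\,|\,C_t,\zeta)+\Delta(N_t;C_{t'}\,|\,V,C_t,\zeta).
\end{equation}
The first term on the right tends to $0$ as $j\to\infty$. This follows from martingale convergence, because $V$ is countably valued and the nested cubes together with $\zeta$ determine $N_t$.

For the second term, fix $k$. By \eqref{eq3.5}, the cube $Q^\zeta_{m_j+k}(N_t)$ can be guessed from $(C_t,\zeta)$ with error probability $o(1)$. This cube, with $V$ and $\zeta$, determines $J_{t'}$ and locates $N_{t'}$ within $d\kappa_n2^{-m_j-k}$. We thus obtain $C_{t'}$ correctly unless some entry of $\Pi_{N_{t'}}+\zeta$ is this close to $2^{-m_j}\mathbb{Z}$. Given the process, each entry is uniform modulo $2^{-m_j}$. So the upper limit of the second term is at most $2\EE\min\{1,2d^3\kappa_n2^{-k}\}$, which tends to $0$ as $k\to\infty$. Hence the left side of \eqref{eq3.6} tends to $0$.

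Now $S_{0,n}$ carries $\Law(N_0\,|\,V,C_0,C_n,\zeta)$ exactly onto $\Law(N_n\,|\,V,C_0,C_n,\zeta)$. Let $\eta_{j,n}(\zeta)$ be the expectation in \eqref{eq3.4} for the partition according to $(J,Q_{m_j}^\zeta(N))$, with $\zeta$ frozen. Using \eqref{eq3.6} for $t=0$ and $t=n$, we get $\int\eta_{j,n}(\zeta)\,d\zeta\to0$ for each $n$. Finally choose $\zeta_j$ at which $\sum_n2^{-n}\eta_{j,n}$ is at most its integral, and let $\mathcal{Q}_j$ be the corresponding partition.
\end{proof}

Assume for the next two lemmas that the law of $s_0$ has no atoms. Given the whole process, draw a subspace $N_t'$ with law $\nu_j(s_t)$, and put
\begin{equation*}
D_t=\log\dist(N_t,N_t').
\end{equation*}
This is almost surely finite, and its law depends on $j$ but not on $t$. For each fixed $n$, \eqref{eq3.4} allows us to couple the draws at times $0$ and $n$ so that, with probability tending to $1$ as $j\to\infty$,
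\begin{equation}\label{eq3.7}
N_n'=N_0'S_{0,n}\quad\textrm{and hence}\quad|D_n-D_0|\le\log\kappa_n.
\end{equation}

\begin{lemma}\label{lem3.4}
If the law of $s_0$ has no atoms, then $\varepsilon_j:=\sup_{y\in\RR}\PP(D_0\in[y,y+1])\to0$.
\end{lemma}

\begin{proof}
Suppose that $\PP(D_0\in[y_j,y_j+1])\ge a>0$ along a subsequence, to which we restrict. As $s_t$ is $\sG_t$-measurable, the matrix $\EE[v_t^{\top}v_t\,|\,s_t]$ is positive definite on $N_t$. Choose $b>0$ so that its eigenvalues on $N_t$ are all at least $2b$ with probability at least $1-a/2$.

Fix $n$, and let $z\in N_n$ be a top unit singular vector of the orthogonal projection of $N_n$ into $(N_n')^\perp$, chosen measurably in $(N_n,N_n')$. Then $\dist(v_n,N_n')\ge|\langle v_n,z\rangle|\,e^{D_n}$. Given $s_n$, the vector $v_n$ is independent of $N_n'$. So whenever the eigenvalue bound holds, $\langle v_n,z\rangle^2\in[0,1]$ has conditional mean at least $2b$ given $(s_n,N_n')$, and it is at least $b$ with conditional probability at least $b$. Consequently
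\begin{equation}\label{eq3.8}
\PP\big(D_n\in[y_j,y_j+1]\ \textrm{ and }\ \dist(v_n,N_n')\ge\sqrt b\,e^{D_n}\big)\ge ab/2.
\end{equation}

On the other hand, take $v\in N_0'$ with $\|v-v_0\|\le e^{D_0}\le d2^{-j}$. By \eqref{eq2.2},
\begin{equation*}
vS_{0,n}=\pm g_n(v\ell_0)v_n+(v-v_0)R_n.
\end{equation*}
With probability tending to $1$ we have $|v\ell_0|\ge1/2$ and $vS_{0,n}\in N_n'$, and then $\dist(v_n,N_n')\le2\theta_ne^{D_0}$. Together with \eqref{eq3.7} and \eqref{eq3.8}, this shows that with probability at least $ab/2-o(1)$,
\begin{equation*}
\log\frac{\sqrt b}{2\theta_n}\le D_0-y_j\le1+\log\kappa_n.
\end{equation*}

Given any $M$, we can choose $n$ and then $M'>M$ so that, outside an event of probability $ab/4$, the left side exceeds $M$ and the right side is at most $M'$. Thus
\begin{equation*}
\liminf_{j\to\infty}\PP(D_0-y_j\in(M,M'])\ge ab/4.
\end{equation*}
Repeating this with $M'$ in place of $M$, we obtain more than $4/(ab)$ disjoint intervals with this property, which is impossible.
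\end{proof}

\begin{lemma}\label{lem3.5}
If the law of $s_0$ has no atoms, then $\alpha(n)=1/4$ for every $n$.
\end{lemma}

\begin{proof}
Let $\Psi_j$ be the distribution function of $D_0$. Then
\begin{equation}\label{eq3.9}
|\Psi_j(y)-\Psi_j(y')|\le(1+|y-y'|)\,\varepsilon_j,
\end{equation}
and by Lemma~\ref{lem3.4} the law of $\Psi_j(D_0)$ tends to Lebesgue measure on $[0,1]$. Let $\mathcal{M}$ be the compact space of probability measures on $[0,1]$, with the Kantorovich metric $\mathcal{W}$. For a state $s=(J,N)$, let $U_j(s)\in\mathcal{M}$ be the law of $\Psi_j(\log\dist(N,N'))$ when $N'$ has law $\nu_j(s)$. By \eqref{eq3.7} and \eqref{eq3.9}, for each fixed $t\ge1$,
\begin{equation}\label{eq3.10}
\EE\,\mathcal{W}\big(U_j(s_0),U_j(s_t)\big)\le\EE|\Psi_j(D_0)-\Psi_j(D_t)|\to0.
\end{equation}
Passing to a subsequence, we may assume that $U_j(s_0)$ converges in distribution to a random measure $U$. Its mean $\EE U$ is Lebesgue measure.

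We claim that $U$ almost surely has an atom. Put $N^0=N_0$, and draw $N^1,\dotsc,N^k$ independently from $\nu_j(s_0)$. Given the cell of $s_0$, these $k+1$ subspaces are independent and identically distributed, so they are exchangeable. Call an index $i$ \textit{exceptional} if the $k$ numbers $\log\dist(N^i,N^l)$, $l\ne i$, are pairwise more than $1$ apart. In any triangle, the two longest sides share a vertex and have ratio at most $2$. So among any three indices one is not exceptional, and therefore
\begin{equation*}
\PP(0\textrm{ is exceptional})\le\frac{2}{k+1}.
\end{equation*}
By \eqref{eq3.9}, with probability at least $1-2/(k+1)$, two out of $k$ independent samples from $U_j(s_0)$ are within $2\varepsilon_j$ of each other. The joint law of these samples converges weakly to that of $k$ conditionally independent samples from $U$. So two of the latter coincide with probability at least $1-2/(k+1)$. Letting $k\to\infty$ proves the claim.

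It follows that the law of $U$ on $\mathcal{M}$ has no atoms. Indeed, if $\PP(U=\mu)>0$, then $\mu$ has an atom, and so does $\EE U$, which is false. Hence we can find Borel sets $B\subseteq\mathcal{M}$ with $\PP(U\in\partial B)=0$ and with $p=\PP(U\in B)$ as close to $1/2$ as we wish. By \eqref{eq3.10}, the events $A_t=\{U_j(s_t)\in B\}$ satisfy
\begin{equation*}
\PP(A_0)\to p\quad\textrm{and}\quad\PP(A_0\triangle A_t)\to0\quad\textrm{as }j\to\infty,\textrm{ for each }t\ge1.
\end{equation*}
By Lemma~\ref{lem3.2}, $A_0\in\sP_0$. The event $A_{n+k}$ belongs to $\sG_{n+k}$, so it coincides on $T^{-(n+k)}\Omega_k$ with an event in $\sF_n$. Therefore $\alpha(n)\ge p-p^2-2\PP(\Omega_k^c)$. Now let $k\to\infty$ and $p\to1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2.2} under $(\mathrm{A})$]
By Lemma~\ref{lem3.5}, the law of $s_0$ has an atom $(J^*,N^*)$. By ergodicity, almost surely $N_{-t}=N^*$ for some $t\ge1$. Then $N_0=N^*S_{-t,0}$ by \eqref{eq3.2}, and there are only countably many finite products.
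\end{proof}

\section{Stability of matrix-valued processes}\label{sec4}

\subsection{Closed paths reach the Lyapunov exponent}\label{sec4.1}

In the proof below, the use of close returns comes from the proofs of \eqref{eq1.1} in \cite{AB,Mor12}, and the function $\psi$ is the usual sub-action of ergodic optimization. The convex set $\mathcal{C}$ plays the role of the unit ball of a Barabanov norm \cite{Bar}.

\begin{proof}[Proof of Theorem~\ref{thm2.3}]
Suppose that the conclusion fails. Then there are a letter $a$ and an integer $n_0\ge1$ such that the event
\begin{equation*}
A=\big\{x_0=a,\textrm{ and }\rho(S_{0,n})<1\textrm{ for all }n\ge n_0\textrm{ with }x_n=a\big\}\in\sF_0
\end{equation*}
has positive probability.

\textit{Step 1: a normalization.} Confine $(v_0,\ell_0)$ to a small neighbourhood of a point in the support of its law on $A$, and use $\theta_n\to0$. This gives an event $A'\subseteq A$ of positive probability and $n_1\ge n_0$ such that
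\begin{equation*}
|v_0(\omega')\ell_0(\omega)|\ge\tfrac12\quad\textrm{and}\quad d\,\theta_n(\omega)\le\tfrac14\quad\textrm{for all }\omega,\omega'\in A'\textrm{ and }n\ge n_1.
\end{equation*}
If $\omega,T^n\omega\in A'$ and $n\ge n_1$, then \eqref{eq2.2} yields
\begin{equation*}
d>|\operatorname{tr}S_{0,n}|\ge g_n\big(|v_n\ell_0|-d\,\theta_n\big)\ge g_n/4.
\end{equation*}
So $g_n(\omega)$ is bounded uniformly over all $n\ge0$ and $\omega$ with $\omega,T^n\omega\in A'$. Define
\begin{equation*}
\psi(\omega)=\sup\{g_n(T^{-n}\omega)\colon n\ge0,\ T^{-n}\omega\in A'\}.
\end{equation*}
Then $\psi\circ T\ge g_1\psi$, and $\psi$ is bounded on $A'$. Almost every orbit visits $A'$ in both time directions, so $0<\psi<\infty$ almost surely. The nonnegative function $\log(\psi\circ T/(g_1\psi))$ has Birkhoff averages $\frac1n(\log\psi\circ T^n-\log\psi-\log g_n)$, which tend to $0$ in probability. Hence it vanishes almost surely, and $g_n=\psi\circ T^n/\psi$.

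Put $u_t=(\psi\circ T^t)v_t$ and $w_t=\ell_t/(\psi\circ T^t)$. By \eqref{eq2.2}, almost surely
\begin{equation}\label{eq4.1}
u_0w_0=1,\qquad S_{0,n}=\pm w_0u_n+R_n,\qquad\|R_n\|\to0,\qquad S_{0,n}w_n=\pm w_0.
\end{equation}

\textit{Step 2: a supporting hyperplane.} Let $\Lambda$ be the support of the law of $u_0$ conditioned on $x_0=a$, and let $\mathcal{C}$ be the convex hull of $\Lambda\cup(-\Lambda)$. By ergodicity, almost surely every $u\in\Lambda$ is the limit of $u_n$ along a sequence of times $n\to\infty$ with $x_n=a$. Along this sequence $\rho(S_{0,n})\to\rho(w_0u)=|uw_0|$, by \eqref{eq4.1}. Therefore, almost surely on $A$,
\begin{equation}\label{eq4.2}
|uw_0|\le1\textrm{ for all }u\in\mathcal{C},\qquad u_0\in\mathcal{C},\qquad u_0w_0=1.
\end{equation}
So on $A$ the vector $w_0$ is, up to sign, the only column vector $w$ with $F_0w=0$ and $\sup_{u\in\mathcal{C}}uw=1$. In particular it is determined up to sign by $F_0$, which is $\sG_0$-measurable.

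\textit{Step 3: facets.} Call a linear functional $\phi$ on a nonzero subspace $N$ a \textit{facet functional} if $\phi\le1$ on $\mathcal{C}\cap N$ and the convex set $\mathcal{C}_\phi=\{u\in\mathcal{C}\cap N\colon\phi(u)=1\}$ spans $N$.

Almost surely on $A$, the restriction $w_0|_{N_0}$ is a facet functional. To see this, condition on $\sG_0$ at a typical point of $A$. Under the conditional probability, $A$ has full measure, $N_0$ is a fixed subspace $N$, and $w_0|_N=\pm\phi$ for a fixed $\phi$. By \eqref{eq4.2}, the line $E_0$ is almost surely spanned by a point of $\mathcal{C}_\phi$. Since $N$ is the smallest subspace containing $E_0$ with conditional probability $1$, the set $\mathcal{C}_\phi$ spans $N$. So does $\mathcal{C}_{-\phi}=-\mathcal{C}_\phi$.

Each $N$ has only countably many facet functionals. Indeed, the cone $\{tu\colon t>0,\ u\in\mathcal{C}_\phi\}$ is convex and spans $N$, so it has interior points in $N$. On this cone $\phi'\le\phi$ for every facet functional $\phi'$. Thus two facet functionals agree on the intersection of their cones. If they are distinct, the cones must have disjoint interiors.

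\textit{Step 4: recurrence.} Since $N_0$ is countably valued, Step~3 provides a subspace $N$ and a nonzero functional $\phi$ on $N$ such that
\begin{equation*}
A''=A\cap\{N_0=N,\ w_0|_N=\phi\}
\end{equation*}
has positive probability. For almost every $\omega\in A''$ there is $n\ge n_0$ with $T^n\omega\in A''$. Then $x_n=a$, and \eqref{eq2.4} and \eqref{eq4.1} give
\begin{equation*}
NS_{0,n}\subseteq N\quad\textrm{and}\quad\phi(uS_{0,n})=\pm\phi(u)\textrm{ for all }u\in N.
\end{equation*}
So $1$ or $-1$ is an eigenvalue of $S_{0,n}$. This contradicts $\omega\in A$.
\end{proof}

With this, Theorem~\ref{thm1} and Corollary~\ref{cor2} are established.

\subsection{Slowly varying processes}\label{sec4.2}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Let $\mu_t$ be the law of $(\xi_{t+n})_{n\ge0}$, and let $\mathcal{Y}$ be the compact set of weak limit points of $\mu_t$ as $t\to\infty$. By slow variation, each $\mu\in\mathcal{Y}$ is stationary. Its mixing coefficients are at most those of $\bxi$, since both coefficients are suprema of quantities involving finitely many coordinates. As $\alpha(n)$ is nonincreasing, our hypothesis gives $\alpha(n)\to0$, so $\mu$ is ergodic. A path that is non-ignorable for $\mu$ is non-ignorable for $\bxi$. Hence Lemma~\ref{lem2.1} and Theorem~\ref{thm1} show that the top exponent $\lambda_1(\mu)$ is negative.

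The functions $\varphi_n=\max\{\log\|\xi_0\dotsm\xi_{n-1}\|,-n\}$ on the path space are continuous and subadditive. For $\mu\in\mathcal{Y}$, the numbers $\frac1n\int\varphi_n\,d\mu$ tend to $\max\{\lambda_1(\mu),-1\}<0$, and they are nonincreasing along powers of $2$. By compactness there are $n$ and $b>0$ with $\int\varphi_n\,d\mu\le-2b$ for all $\mu\in\mathcal{Y}$. Thus $\int\varphi_n\,d\mu_t\le-b$ for all large $t$.

Let $X_i$ be $\varphi_n$ evaluated on $(\xi_{in},\dotsc,\xi_{in+n-1})$. These variables are uniformly bounded, and the covariance inequality for bounded variables gives $|\operatorname{Cov}(X_i,X_l)|\le C\alpha(|i-l|-1)$ for $i\ne l$. Consequently
\begin{equation*}
\sum_{m\ge1}\frac1m\operatorname{Var}\Big(\frac1m\sum_{i<m}X_i\Big)\le C'\sum_{m\ge1}\frac1{m^2}\Big(1+\sum_{i=1}^m\alpha(i)\Big)<\infty.
\end{equation*}
For uniformly bounded variables, the convergence of this series implies $\frac1m\sum_{i<m}(X_i-\EE X_i)\to0$ almost surely \cite[Theorem~1]{Lyo}. By submultiplicativity, $\limsup_m\frac1m\log\|\xi_0\dotsm\xi_{m-1}\|\le-b/n$ almost surely.
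\end{proof}

\subsection{Two counterexamples}\label{sec4.3}

We start from a known counterexample to the finiteness conjecture, transposed and rescaled to have joint spectral radius $1$.

\begin{lemma}[{\cite{HMST}; see also \cite[Theorem~1.1]{HMS}}]\label{lem4.1}
There are $b_0,b_1>0$ and an irrational $\gamma\in(0,1)$ such that the matrices
\begin{equation*}
B_0=b_0\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad B_1=b_1\begin{pmatrix}1&1\\0&1\end{pmatrix}
\end{equation*}
have the following properties. Every finite product has spectral radius less than $1$. If $y$ is the indicator function of $[1-\gamma,1)$ on $\RR/\mathbb{Z}$, then for every $z\in\RR/\mathbb{Z}$,
\begin{equation}\label{eq4.3}
\frac1n\log\|B_{y(z)}B_{y(z+\gamma)}\dotsm B_{y(z+(n-1)\gamma)}\|\to0.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm4}]
Let $\bS$ consist of $B_0$, $B_1$ and their four products of length $2$. These matrices are nonsingular, and all their finite products have spectral radius less than $1$.

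(1) We run the rotation at a random speed. Let $(\tau_t)_{t\in\mathbb{Z}}$ be independent and uniform on $\{1,2\}$. Let $z_0$ be uniform on $\RR/\mathbb{Z}$ and independent of them, and let $z_{t+1}=z_t+\tau_t\gamma$. Define
\begin{equation*}
\xi_t=B_{y(z_t)}\textrm{ if }\tau_t=1,\qquad\xi_t=B_{y(z_t)}B_{y(z_t+\gamma)}\textrm{ if }\tau_t=2.
\end{equation*}
This process is stationary. The product $\xi_0\dotsm\xi_{n-1}$ is of the form in \eqref{eq4.3}, with between $n$ and $2n$ factors, so its exponent is $0$.

The system $(\tau_t,z_t)$ is a circle extension of a Bernoulli shift, and it is mixing. Indeed, consider functions $f(\tau)e^{2\pi\mathrm{i}kz_0}$ and $f'(\tau)e^{2\pi\mathrm{i}k'z_0}$, with $f,f'$ depending on finitely many coordinates. Their covariance at lag $n$ is $0$ if $k\ne k'$, is $O(|\cos\pi k\gamma|^n)$ if $k=k'\ne0$, and is eventually $0$ if $k=k'=0$. A weakly mixing compact group extension of a Bernoulli shift is Bernoulli \cite{Rud}, and so is each of its nontrivial factors \cite{Orn}. This applies to $\bxi$.

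(2) Let the $\xi_n\in\{B_0,B_1\}$ be independent, with $\PP(\xi_n\ne B_{y(n\gamma)})=2^{-n-1}$. By the Borel--Cantelli lemma, almost surely $\xi_n=B_{y(n\gamma)}$ for all large $n$. As the matrices are nonsingular, changing finitely many factors does not affect \eqref{eq4.3}.
\end{proof}

\section{Concluding remarks}\label{sec5}

For a stationary ergodic process on a finite set of nonsingular matrices, or of matrices with algebraic entries, we have shown that at least one of the following holds:
\begin{itemize}
\item almost surely, infinitely many closed initial segments of the sample path have spectral radius at least $e^{n\lambda_1}$, where $n$ is their length;
\item $\alpha(n)=1/4$ for every $n$.
\end{itemize}
The first process in Theorem~\ref{thm4} fails the first alternative, so the threshold $1/4$ in Theorem~\ref{thm1} is sharp.

Nondegeneracy was used only in Lemma~\ref{lem3.2}, through \eqref{eq3.1}. It can fail only if some matrix is singular and some entry is transcendental. We have not been able to remove it from condition (A).

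\begin{que}
Does the conclusion of Theorem~\ref{thm1} hold for every stationary strongly mixing process on an arbitrary finite set of real matrices?
\end{que}

\end{document}
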